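# The Price of Flatness in PAC-Bayes Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes bound of Yang, Sun and Roy [19] charges a posterior both for its KL divergence from the prior and for its lack of "flatness". We determine how much divergence must be spent to make a posterior flat. Suppose that every posterior with divergence at most $\kappa$ is to be replaced by one with flatness at most $\phi$ and additional risk at most $\eta$. The prior may be redesigned in any way that does not depend on the data distribution. On $n$-bit inputs, the divergence required in the worst case is, up to universal constants,
$$\min\Big\{\frac{\kappa}{\phi^2(\phi+\eta)^2},\ \frac{\kappa}{\phi+\eta}+\log n\Big\}.$$
On an infinite domain the price is therefore $\kappa/\phi^2$ if a small constant loss of accuracy is allowed, and $\kappa/\phi^4$ if none is. The lower bound holds against every prior over every class of classifiers. Its proof uses a Hamiltonian flow to build, from the prior, a path of data distributions along which no low-divergence posterior can change its prediction quickly.

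## 1 Introduction

PAC-Bayes bounds [4, 11] certify the risk of a randomized classifier in terms of its relative entropy from a prior fixed in advance. Using shifted Rademacher processes, Yang, Sun and Roy [19] obtained a bound that also involves the *flatness* of the posterior, essentially the posterior variance of the loss at a typical example. Flat posteriors matter beyond that bound. They are nearly deterministic, so their certificates pass almost unchanged to their majority votes.

Yang et al. report preliminary evidence that posteriors obtained by optimizing PAC-Bayes bounds are not flat. They suspect that the distribution-independent prior is partly responsible. This suggests a question. Given an accurate posterior of small divergence, can one always choose a better distribution-independent prior, under which an equally accurate *flat* posterior has small divergence too?

The obvious constructions fail. A single draw from the posterior is flat, but its divergence may be infinite. A majority vote of many draws need be neither flat nor as accurate as the posterior. Lower bounds are also hard to come by. We will see that flatness is cheap when the prior is drawn at random after the data distribution has been fixed. A hard distribution must therefore be constructed from the prior, about which nothing is assumed.

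### 1.1 Contributions

i) We define the price of flatness and determine it up to universal constants, jointly in the divergence, the flatness, the loss of accuracy and the size of the domain. See Section 3.

ii) We prove the lower bound by a construction that applies to arbitrary priors. It conditions the inputs on the predictions of randomly drawn classifiers, and then moves the input distribution by a stationary Hamiltonian flow. See Section 4.

iii) We deduce that, at undiminished accuracy, the best general rate for "flatness plus $\mathrm{KL}/m$" on $m$ examples is $(\kappa/m)^{1/5}$. With a small constant loss of accuracy it is $(\kappa/m)^{1/3}$. See Section 4.1.

## 2 Background

Let $\mathcal X_n=\{0,1\}^n$ for finite $n$, and let $\mathcal X_\infty=\mathbb N$. A classifier is any function $f:\mathcal X_n\to\{0,1\}$, and a Gibbs classifier $Q$ is a distribution over classifiers. We write $q(x)=\mathbb E_{f\sim Q}f(x)$. For a distribution $\mathcal D$ on $\mathcal X_n\times\{0,1\}$, the zero–one risk is
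$$L_{\mathcal D}(Q)=\mathbb E_{(x,y)\sim\mathcal D}|q(x)-y|.$$
We identify a classifier with a point mass, and a sample $S=((x_i,y_i))_{i\le m}$ with its empirical distribution.

The notation $Q\le e^KP$ means that $\mathrm dQ/\mathrm dP\le e^K$. For a distribution $\nu$, $\nu(g)$ is the mean of $g$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.1 PAC-Bayes

**Theorem 2.1** (Catoni [4, Thm. 1.2.6]). *Fix a $\{0,1\}$-valued loss on any hypothesis space, a prior $P$, $C>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every $Q$ satisfies*
$$L_{\mathcal D}(Q)\le\frac1{1-e^{-C}}\Big[C\,L_S(Q)+\frac{\mathrm{KL}(Q\|P)+\log(1/\delta)}m\Big].$$

### 2.2 Flatness

The flatness of $Q$ under $\mathcal D$ is
$$\Phi_{\mathcal D}(Q)=\mathbb E_{(x,y)\sim\mathcal D}\operatorname{Var}_{f\sim Q}\big(\mathbf 1[f(x)\ne y]\big)=\mathbb E\,q(x)(1-q(x)).$$
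Smaller values mean flatter posteriors. In the terminology of [19], $\Phi_S$ is the $h$-flatness with $h=0$, and $Q$ is "completely flat" when $\Phi_S(Q)=0$. For $c>0$ and $h\in(0,1)$, Theorem 4.3 of [19] bounds $L_{\mathcal D}(Q)-L_S(Q)$, for all $Q$ with probability at least $1-\delta$, by
$$c\,\Phi_S(Q)+\frac{ch^2}m\sum_{i=1}^m(q(x_i)-y_i)^2+\frac{2+32h^2c}{h^4c\,m}\Big[3\,\mathrm{KL}(Q\|P)+\log\frac1\delta+5\Big].\tag{1}$$

Two independent draws from $Q$ disagree on a random input with probability $2\Phi_{\mathcal D}(Q)$, a quantity central to the analysis of majority votes [6]. One draw disagrees with the majority vote with probability $\mathbb E\min(q,1-q)$, which lies between $\Phi_{\mathcal D}(Q)$ and $2\Phi_{\mathcal D}(Q)$. The price of flatness is thus also the price of derandomizing a Gibbs classifier within the PAC-Bayes framework.

## 3 The Price of Flatness

**Definition 3.1** (Price of flatness). Call $K_0$ *sufficient* for $(\kappa,\phi,\eta)$ on $\mathcal X_n$ if every prior $P$ admits a prior $P'$ with the following property. For every $\mathcal D$ and every $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$, some $Q'$ satisfies
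$$\Phi_{\mathcal D}(Q')\le\phi,\qquad L_{\mathcal D}(Q')\le L_{\mathcal D}(Q)+\eta,\qquad \mathrm{KL}(Q'\|P')\le K_0.$$
The price $\mathsf K_n(\kappa,\phi,\eta)$ is the infimum of the sufficient $K_0$.

The new prior may use classifiers unrelated to those of $P$, and $Q'$ may depend on $\mathcal D$ in any way. Upper bounds apply in particular to empirical distributions, so they can be used on training data.

Throughout, $\gamma=\phi+\eta$ and $1/0=\log\infty=\infty$.

**Theorem 3.2** (Main result). *There is a universal $\gamma_0>0$ such that, for all $\kappa\ge1$, all $\phi,\eta\ge0$ with $0<\gamma\le\gamma_0$, and all $n\in\mathbb N\cup\{\infty\}$ with $n\ge\max\{\kappa/\gamma,1/\eta\}$,*
$$\mathsf K_n(\kappa,\phi,\eta)\asymp\min\Big\{\frac{\kappa}{\phi^2\gamma^2},\ \frac\kappa\gamma+\log n\Big\}.$$

The main special cases are as follows.

| Domain | Flatness | Additional risk | Price |
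|---|---|---|---|
| infinite | $\phi$ | none | $\kappa/\phi^4$ |
| infinite | $\phi$ | small constant | $\kappa/\phi^2$ |
| infinite | $0$ | small constant | $\infty$ |
| $n$ bits | $0$ | small constant | $\kappa+\log n$ |

The two terms in the minimum come from two constructions.

**Proposition 3.3** (Upper bounds). *For $\kappa\ge1$, $0<\gamma\le1$ and every $n$,*
$$\text{(i)}\quad\mathsf K_n(\kappa,\phi,\eta)\lesssim\frac{\kappa}{\phi^2\gamma^2},\qquad\qquad\text{(ii)}\quad\mathsf K_n(\kappa,\phi,\eta)\lesssim\frac\kappa\gamma+\log\frac n\eta.$$

*Outline of the proof.* For (i), draw $k$ classifiers from $Q$ and predict $1$ when at least $j$ of them do. Averaged over $j$, this rule has exactly the risk of $Q$ and flatness $O(k^{-1/2})$. For $k\asymp(\phi\gamma)^{-2}$, all but an $O(\gamma)$ fraction of the thresholds are flat enough, and we keep the most accurate of these. The remaining thresholds are either discarded, which costs risk, or mixed back in, which costs flatness.

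For (ii), we sample a list of classifiers from $P$. A union bound shows that a single list contains an accurate classifier for every $\mathcal D$ and $Q$. The complete proof is in Appendix A.2. ∎

**Remark 3.4.** Suppose that $\mathcal D$ is fixed before the list is drawn. Then the union bound is unnecessary, and divergence $O(\kappa/\gamma+\log(1/\eta))$ suffices with probability $0.99$ on any domain. For constant $\eta$ this is $O(\kappa)$, even at $\phi=0$. So the lower bound cannot be proved by showing that a typical member of some fixed ensemble of distributions is hard.

## 4 A Lower Bound via Hamiltonian Flow

The next theorem supplies the hard distributions. It joins two input distributions, which a linear score separates, by a path. Every low-divergence posterior treats almost all inputs at a typical point of the path alike, and its mean prediction changes slowly along the path.

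**Theorem 4.1** (Slow paths). *There is a universal $C_0$ with the following property. Let $K\ge1$, $e^{-K}\le\tau\le1$ and $d\ge C_0e^{15K}$, and put*
$$\lambda=\tfrac14\delta_0+\tfrac14\delta_\tau+\tfrac12\mathrm{Unif}[0,\tau].$$
*For every prior $P'$ over classifiers on $\{\pm1\}^{2d}$, there are $w\in[-1,1]^{2d}$ and a smooth path $(\nu_t)_{0\le t\le\tau}$ of distributions on $\{\pm1\}^{2d}$ such that:*

*(a) the score $s(x)=\langle w,x\rangle/(2d)$ satisfies $\nu_0\{s>-\tau/100\}\le\tau/1000$ and $\nu_\tau\{s<\tau/100\}\le\tau/1000$;*

*(b) every $Q\le e^KP'$ satisfies $\int\operatorname{Var}_{\nu_t}(q)\,\lambda(\mathrm dt)\le e^{-K}$;*

*(c) for every $Q\le e^KP'$, the function $F(t)=\nu_t(q)$ satisfies $\frac1\tau\int_0^\tau e^{F'(t)^2}\mathrm dt\le15e^K$.*

*Outline of the proof.* We start from product distributions $\mu_a$ indexed by a point $a$ of a torus. If $a$ moves with Gaussian velocity, then the mean of any fixed classifier has a Gaussian derivative of bounded variance. A change of measure then gives (c). However, (b) can fail, for instance when the prior has an atom at a hash function.

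To obtain (b), we draw many classifiers from the prior and condition $\mu_a$ on a cell $A$ of the partition they generate. Inside a typical cell, two further draws are almost uncorrelated.

Conditioning creates two problems. The cell may cease to be typical as $a$ moves, and the conditional distribution may be very sensitive to motion in a few directions. We solve the first by moving $a$ in the potential $-\log\mu_a(A)$. We solve the second by a mass matrix that slows the motion in the sensitive directions. The resulting flow is stationary, so estimates at time zero hold at all times.

Finally, the force is bounded in mean square independently of $d$, whereas the speed is of order $\sqrt d$. The trajectory is therefore almost straight, which gives (a). The complete proof is in Appendix A.3. ∎

*Outline of the lower bound in Theorem 3.2.* Label $\nu_0$ by $0$, label $\nu_\tau$ by $1$, and label the interior of the path by coin flips. By (a), a majority of about $\kappa$ random decision stumps beats guessing by order $\tau\sqrt\kappa$. We take $\tau\asymp\gamma/\sqrt\kappa$.

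By (b), a flat posterior has $F$ close to $0$ or $1$ at both endpoints and at all but an $O(\phi)$ fraction of times. To retain the advantage of the stumps, $F$ must go from near $0$ to near $1$. It has time $O(\tau\phi)$ in which to do so, and by (c) its speed is essentially $O(\sqrt K)$. Hence $K\gtrsim(\tau\phi)^{-2}$, unless the domain is too small to contain the construction, in which case $K\gtrsim\log n$. A separate argument with parities gives $K\gtrsim\kappa/\gamma$. The complete proof is in Appendix A.4. ∎

### 4.1 Consequences for the Flatness Bound

For every $h$, the expression (1), evaluated at a posterior $Q'$ and a prior $P'$, is at least $\min(c,1)$ times
$$\mathcal R_S(Q')=\Phi_S(Q')+\frac{\mathrm{KL}(Q'\|P')+\log(1/\delta)}m.$$
One might hope that a good choice of prior and posterior makes $\mathcal R_S$ of order $1/m$. In general it does not.

**Corollary 4.2.** *Let the domain be $\mathbb N$, let $\kappa\ge1$, and let $m/\kappa$ exceed a universal constant. Let $(\eta,\alpha)$ be either $(0,1/5)$ or $(\gamma_0/2,1/3)$.*

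*(i) There is a prior $P$ such that, for every $P'$, there are $\mathcal D$ and $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$ for which the following holds. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every $Q'$ with $L_{\mathcal D}(Q')\le L_{\mathcal D}(Q)+\eta$ has $\mathcal R_S(Q')\gtrsim(\kappa/m)^\alpha$.*

*(ii) For every $P$ there is a $P'$ such that, for all $\mathcal D$ and all $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$, some $Q'$ with $L_{\mathcal D}(Q')\le L_{\mathcal D}(Q)+\eta$ has $\mathbb E_S\mathcal R_S(Q')\lesssim(\kappa/m)^\alpha+\log(1/\delta)/m$.*

*Proof.* Put $\phi=(\kappa/m)^\alpha$. In both cases Theorem 3.2 gives $\mathsf K_\infty(\kappa,\phi,\eta)\asymp m\phi$. The upper bound proves (ii), since $\mathbb E_S\Phi_S(Q')=\Phi_{\mathcal D}(Q')$ for fixed $Q'$.

The lower bound gives a prior $P$ and, for each $P'$, a pair $\mathcal D,Q$ such that every $Q'$ with $L_{\mathcal D}(Q')\le L_{\mathcal D}(Q)+\eta$ has
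$$\Phi_{\mathcal D}(Q')+\mathrm{KL}(Q'\|P')/m\gtrsim\phi.$$
Apply Theorem 2.1 with $C=1$ to pairs of classifiers, with loss $\mathbf 1[f(x)\ne f'(x)]$, prior $P'\otimes P'$ and posterior $Q'\otimes Q'$. With probability at least $1-\delta$, it gives $\Phi_{\mathcal D}(Q')\le2\mathcal R_S(Q')$ for all $Q'$. The left side of the display is then at most $3\mathcal R_S(Q')$. ∎

By comparison, McAllester's bound [11] certifies the original posterior $Q$ with a remainder of order $\sqrt{(\kappa+\log(m/\delta))/m}$. On these instances, keeping a fixed weight $c$ on flatness is worse than accepting the slow rate, however $h$, the prior and the posterior are tuned.

## 5 Related Work

To our knowledge, the trade-off in Definition 3.1 has not been studied before. Livni and Moran [10] prove a PAC-Bayes lower bound against all priors, for learning thresholds. It applies to flat and non-flat posteriors alike, so it does not separate them.

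The closest results concern representation dimension. Beimel, Nissim and Stemmer [1] show that a random list of hypotheses can be replaced by a fixed list at an additive cost of order $\log n$ in log-size, and that point functions require this cost. Feldman and Xiao [5] relate such lists to one-way communication, where the corresponding statement is Newman's theorem [13]. Proposition 3.3(ii) adapts this sampling argument. Lower bounds for lists do not extend to nearly flat posteriors. For example, under a prior with independent Bernoulli($\phi$) labels, each point function is matched to error and flatness at most $\phi$ at divergence $\log(1/\phi)$.

Approximating a mixture by finitely many draws is a standard device in margin theory [18]. Hopkins, Impagliazzo and Ye [8] threshold an average of $O(\phi^{-2})$ hypotheses at shared random levels to obtain pointwise replicability; see also [20]. The averaging step in Proposition 3.3(i) is the same idea. Their quantitative lower bounds concern sample size and allow shared randomness, and they show separately that some shared randomness is necessary. In our setting a fixed prior has no shared randomness, and Theorem 3.2 measures the divergence needed to do without it.

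A recent line of work proves that every total extension of large-margin halfspaces, or of the Gap Hamming problem, is complex [2, 3]. It includes a linear lower bound on one-way pseudo-deterministic communication [16]. Those results require a canonical answer at every input. Flatness requires one only on average, under a distribution known to the posterior, and its dependence on $n$ is logarithmic. The speed limit $\sqrt K$ in Theorem 4.1(c) is analogous to the one-way Gap Hamming lower bound [9].

Our proof combines several existing tools. Decorrelation by random conditioning is the pinning lemma of Montanari [12] and of Raghavendra and Tan [17]. Differentiating along a stationary path with Gaussian velocity is the Maurey–Pisier argument [15]. The Hamiltonian has the form used by Girolami and Calderhead [7] for sampling. Estimate (4) below is a Gaussian level-$k$ inequality; see [14].

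## 6 Conclusion

A distribution-independent prior can force every accurate posterior of small divergence to be far from flat. Up to constants, the better of two remedies is optimal: thresholded voting, or a fixed list of classifiers.

Our lower bounds are worst-case statements, and we have not optimized the constants. The polynomial regime requires $n$ to be exponential in the price. For smaller $n$ the list is cheaper in divergence, but its length is exponential in $\kappa/\gamma$. Our results therefore do not by themselves explain the experiments mentioned in [19]. It would be useful to know the price when the new prior must be efficiently samplable, or must be a Gaussian prior over network weights. The range $\eta<1/n$ on finite domains also remains open.

## A Proofs

We omit the subscript $\mathcal D$ when it is clear. If $\rho=\mathrm dQ/\mathrm dP$, then $\rho\log(1/\rho)\le1$ gives
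$$\mathbb E_Q(\log\rho)_+\le\mathrm{KL}(Q\|P)+1.\tag{2}$$

### A.1 Two Lemmas

**Lemma A.1** (Repair). *Suppose that $0\le\beta\le\gamma/4$, $\Phi(Q_0)\le\phi/2$ and*
$$(1-\beta)L(Q_0)+\beta L(Q_1)\le L(Q)+\eta/2.$$
*Let $Q'=(1-\beta)Q_0+\beta Q_1$ if $\phi\ge\eta$, and $Q'=Q_0$ otherwise. Then $\Phi(Q')\le\phi$ and $L(Q')\le L(Q)+\eta$.*

*Proof.* If $\phi\ge\eta$, then $\beta\le\phi/2$. Mixing changes the mean prediction by at most $\beta$, and $z(1-z)$ is $1$-Lipschitz on $[0,1]$, so $\Phi(Q')\le\phi$. The risk bound is immediate. If $\phi<\eta$, then $\beta\le\eta/2$, and $L(Q_0)\le(1-\beta)L(Q_0)+\beta\le L(Q)+\eta$. ∎

**Lemma A.2** (Truncation). *If $\mathrm{KL}(Q\|P)\le K_0$, then some $\tilde Q\le e^{2K_0+3}P$ has $\Phi(\tilde Q)\le2\Phi(Q)$ and $L(\tilde Q)\le L(Q)+2\Phi(Q)$.*

*Proof.* By (2), the event $E=\{\log\rho\le2K_0+2\}$ has $Q(E)\ge1/2$. Let $\tilde Q=Q(\cdot\mid E)$, which satisfies the density bound. At each input, the positive and negative parts of $f-q$ both have $Q$-mean $q(1-q)$. Hence
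$$|\tilde q-q|=\frac{|\mathbb E_Q\mathbf 1_E(f-q)|}{Q(E)}\le2q(1-q),\qquad \tilde q(1-\tilde q)\le\mathbb E_{\tilde Q}(f-q)^2\le2q(1-q).$$
Now integrate over $\mathcal D$. ∎

### A.2 Proof of Proposition 3.3

**Part (i).** Assume $\phi>0$ and put $k=\lceil8/(\phi\gamma)^2\rceil$. For $1\le j\le k$, let $Q^{(j)}$ be the law of $\mathbf 1[f_1+\dots+f_k\ge j]$, where the $f_i$ are independent draws from $Q$. Define $P^{(j)}$ in the same way, and let $P'=\frac1k\sum_jP^{(j)}$. By data processing,
$$\mathrm{KL}(Q^{(j)}\|P')\le k\kappa+\log k\le2k\kappa.$$
By convexity, the same bound holds for every mixture of the $Q^{(j)}$.

Fix $x$, and let $B,B'$ be independent $\mathrm{Bin}(k,q(x))$ variables. Then $q^{(j)}(x)=\Pr(B\ge j)$, so $\frac1k\sum_jq^{(j)}=q$, and
$$\sum_jq^{(j)}(1-q^{(j)})=\sum_j\Pr(B'<j\le B)=\tfrac12\mathbb E|B-B'|\le\sqrt{k/8}.$$
The average of $L(Q^{(j)})$ is therefore $L(Q)$, and the average of $\Phi(Q^{(j)})$ is at most $\phi\gamma/8$.

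The fraction $\beta$ of indices with $\Phi(Q^{(j)})>\phi/2$ is thus at most $\gamma/4$. Let $Q_1$ be the uniform mixture over these indices, chosen arbitrarily if $\beta=0$. Let $Q_0$ be the $Q^{(j)}$ of least risk among the other indices. Lemma A.1 completes the proof.

**Part (ii).** Assume $n<\infty$ and $\eta>0$. Given $\varepsilon\in(0,1)$, put $N=\lceil(100n/(\varepsilon\eta))^4\rceil$ and $M=N^2$.

*Claim.* There is a list of $M$ classifiers with the following property. For all $\mathcal D$ and $\ell$ with $P\{f:L_{\mathcal D}(f)\le\ell\}\ge\varepsilon$, some member of the list has risk at most $\ell+\eta/4$.

To prove this, for each labeled sample $T$ of size $N$ let $B_T$ be the smallest sublevel set of $L_T$ with $P$-mass at least $\varepsilon/2$. A list of $M$ independent draws from $P$ misses some $B_T$ with probability at most $2^{(n+1)N}e^{-M\varepsilon/2}<1$. Fix a list that meets every $B_T$.

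Given $\mathcal D$ and $\ell$, draw $T\sim\mathcal D^N$. By the inequalities of Hoeffding and Markov, the following both hold with probability at least $1-(M+2)e^{-N\eta^2/32}>0$:

- $L_{\mathcal D}\le L_T+\eta/8$ on the whole list;
- $L_T\le\ell+\eta/8$ on at least half of the $P$-mass of $\{L_{\mathcal D}\le\ell\}$.

For such a $T$ we have $B_T\subseteq\{L_T\le\ell+\eta/8\}$. A member of the list lying in $B_T$ proves the claim.

Now set $z=4(\kappa+1)/\gamma$ and $\varepsilon=\eta e^{-z}/10$. Let $P'$ be the equal mixture of $P$ and the uniform distribution on the list. Given $Q$, the event $\{\log\rho>z\}$ has $Q$-mass $\beta\le\gamma/4$, by (2). Let $Q_1$ and $\bar Q$ be $Q$ conditioned on this event and on its complement, respectively. Then $\bar Q\le2e^zP$.

Put $\ell=L(\bar Q)+\eta/4$. Markov's inequality gives $\bar Q\{L\le\ell\}\ge\eta/5$, so $P\{L\le\ell\}\ge\varepsilon$. The list therefore contains $f$ with $L(f)\le L(\bar Q)+\eta/2$. Apply Lemma A.1 with $Q_0=\delta_f$. By convexity and (2), the resulting posterior satisfies
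$$\mathrm{KL}(Q'\|P')\le\log(2M)+\beta\,\mathrm{KL}(Q_1\|P)\le\log(2M)+\kappa+1+\beta\log\frac1\beta\lesssim\frac\kappa\gamma+\log\frac n\eta.\qquad∎$$

### A.3 Proof of Theorem 4.1

Put $R=\lceil e^{4K}\rceil$, so that $d\ge(C_0/8)(R/\tau)^3$. All norms of vectors, matrices and tensors are Euclidean (Hilbert–Schmidt) norms.

**Step 1: a family of input distributions.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $u(\theta)=(\cos\theta,\sin\theta)$. Write an input as $x=(x_1,\dots,x_d)$ with $x_j\in\{\pm1\}^2$. Given $a\in\mathbb T^d$, draw $\xi\sim N(0,I_d)$. Then draw the $2d$ bits of $x$ independently, with $\mathbb E[x_j\mid\xi]=u(a_j+\xi_j)$.

Let $\mu_a$ be the law of $x$. It has full support and depends smoothly on $a$. Under $\mu_a$ the pairs $x_j$ are independent, with means $e^{-1/2}u(a_j)$.

Let $\mathrm{He}_i$ be the $i$th Hermite tensor, so that $\mathrm{He}_1(\xi)=\xi$ and $\mathrm{He}_2(\xi)=\xi\xi^\top-I$. Differentiating the Gaussian density gives, for any function $g$ of the input,
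$$\nabla_a^i\,\mu_a(g)=\mathbb E[g(x)\,\mathrm{He}_i(\xi)].$$
For a nonempty set $A$ of inputs, define
$$\psi(a)=\log\mu_a(A),\qquad G(a)=2I+\nabla^2\psi(a)=I+\operatorname{Cov}(\xi\mid x\in A)\succeq I.$$
For a classifier $f$, put
$$b_f(a)=\nabla_a\,\mu_a(f\mid A)=\operatorname{Cov}(f(x),\xi\mid x\in A).$$
Since $f$ has variance at most $1/4$, the Cauchy–Schwarz inequality gives $b_fb_f^\top\preceq G/4$. Equivalently,
$$b_f^\top G^{-1}b_f\le1/4.\tag{3}$$

We also need dimension-free bounds on the derivatives of $\psi$. Let $\Lambda=2-\psi(a)\ge2$, and let $T$ be a unit tensor of order $i$. Gaussian hypercontractivity [14] states that a polynomial of degree $i$ has $L^\Lambda$ norm at most $(\Lambda-1)^{i/2}$ times its $L^2$ norm. The $L^2$ norm of $\langle T,\mathrm{He}_i\rangle$ is at most $\sqrt{i!}$. By Hölder's inequality,
$$|\langle T,\nabla^i\mu_a(A)\rangle|\le\mu_a(A)^{1-1/\Lambda}\Lambda^{i/2}\sqrt{i!}\le e\sqrt{i!}\,\Lambda^{i/2}\mu_a(A).$$
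The tensor $\nabla^i\psi$ is a fixed linear combination of products of the tensors $\nabla^l\mu_a(A)/\mu_a(A)$, with orders summing to $i$. Hence
$$\|\nabla^i\psi(a)\|\lesssim(2-\psi(a))^{i/2},\qquad i=1,2,3.\tag{4}$$

**Step 2: a random cell.** Independently draw $f_1,\dots,f_R\sim P'$, an index $r$ uniform on $\{0,\dots,R-1\}$, and $a$ uniform on $\mathbb T^d$. Let $\mathcal A_l$ be the partition of the inputs generated by $f_1,\dots,f_l$. Choose a cell $A\in\mathcal A_r$ with probability $\mu_a(A)$. Let $f,f'$ be further independent draws from $P'$. We claim that
$$\mathbb E\operatorname{Cov}_{\mu_a(\cdot\mid A)}(f,f')^2\le\frac1{16R}.\tag{5}$$

Fix $a$ and let $V_l=\mathbb E\operatorname{Var}_{\mu_a}(f\mid\mathcal A_l)$, where the expectation is over the classifiers and the cell. The law of total variance and the Cauchy–Schwarz inequality give
$$V_l-V_{l+1}=\mathbb E\operatorname{Var}_{\mu_a}\big(\mu_a(f\mid\mathcal A_{l+1})\,\big|\,\mathcal A_l\big)\ge4\,\mathbb E\operatorname{Cov}_{\mu_a}(f,f_{l+1}\mid\mathcal A_l)^2.$$
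Summing over $0\le l<R$ and using $V_0\le1/4$ proves (5).

There are at most $2^R$ cells, so for every $z>0$,
$$\Pr\big(\mu_a(A)\le2^{-R}z\big)\le z.\tag{6}$$
Together with (4), this gives
$$\mathbb E\|\nabla^i\psi(a)\|^2\lesssim R^3,\qquad i=1,2,3.\tag{7}$$

**Step 3: the flow.** Conditionally on $r$, $f_1,\dots,f_R$ and $A$, the point $a$ has density proportional to $e^{\psi(a)}$. Draw an independent $\zeta\sim N(0,I_d)$ and put $p=G(a)^{1/2}\zeta$. The conditional density of $(a,p)$ is then proportional to $e^{-H}$, where
$$H(a,p)=-\psi(a)+\tfrac12\log\det G(a)+\tfrac12p^\top G(a)^{-1}p.$$
Keep $A$ fixed and run Hamilton's equations from $(a,p)$:
$$\dot a=v:=G^{-1}p,\qquad \dot p_j=\partial_j\psi+\tfrac12\big[v^\top(\partial_jG)v-\operatorname{tr}(G^{-1}\partial_jG)\big].\tag{8}$$

The function $H$ is smooth and has compact sublevel sets, so the flow exists for all times. It preserves $H$ and, by Liouville's theorem, volume. Consequently **the law of $(A,a(t),p(t))$ does not depend on $t$**. In particular, (5)–(7) hold with $a(t)$ in place of $a$. Also, given $A$ and $a(t)$, the velocity $v(t)$ has law $N(0,G(a(t))^{-1})$.

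Define $\nu_t=\mu_{a(t)}(\cdot\mid A)$. For a fixed classifier $f$, we have $\partial_t\nu_t(f)=\langle b_f(a(t)),v(t)\rangle$. By (3), this is conditionally a centered Gaussian variable of variance at most $1/4$. Hence
$$\mathbb E\exp\big((\partial_t\nu_t(f))^2\big)\le\sqrt2.\tag{9}$$

**Step 4: the trajectory is almost straight.** Condition on $A$ and $a(t)$. The bracket in (8) has mean zero and variance
$$2\|G^{-1/2}(\partial_jG)G^{-1/2}\|^2\le2\|\partial_jG\|^2.$$
Moreover, $p-2v=(\nabla^2\psi)v$ and $\|G^{1/2}-\sqrt2I\|\le\|G-2I\|=\|\nabla^2\psi\|$. Averaging and using (7), we obtain
$$\begin{aligned}
\mathbb E\|\dot p(t)\|^2&\le\mathbb E\|\nabla\psi\|^2+\tfrac12\mathbb E\|\nabla^3\psi\|^2\lesssim R^3,\\
\mathbb E\|p(t)-2v(t)\|^2&\le\mathbb E\|\nabla^2\psi\|^2\lesssim R^3,\\
\mathbb E\|p(0)-\sqrt2\zeta\|^2&\le\mathbb E\|\nabla^2\psi\|^2\lesssim R^3.
\end{aligned}$$
The triangle inequality gives $\mathbb E\|2v(t)-\sqrt2\zeta\|\lesssim R^{3/2}$ for $0\le t\le1$. The displacement $\Delta=\int_0^\tau v(t)\,\mathrm dt\in\mathbb R^d$ therefore satisfies, for a universal $C_1$,
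$$\mathbb E\|\Delta-\tau\zeta/\sqrt2\|\le C_1\tau R^{3/2}.\tag{10}$$

**Step 5: choosing an outcome.** Each of the following five events fails with probability at most $1/10$:

1. $\int\mathbb E_{f,f'\sim P'}\operatorname{Cov}_{\nu_t}(f,f')^2\,\lambda(\mathrm dt)\le1/R$;
2. $\frac1\tau\int_0^\tau\mathbb E_{f\sim P'}\exp((\partial_t\nu_t(f))^2)\,\mathrm dt\le15$;
3. $\|\Delta-\tau\zeta/\sqrt2\|\le10C_1\tau R^{3/2}$;
4. $\mu_{a(0)}(A)$ and $\mu_{a(\tau)}(A)$ are both at least $2^{-R}/20$;
5. at least $d/4$ coordinates satisfy $1\le|\zeta_j|\le2$.

For the first three, apply Markov's inequality to (5), (9) and (10). The fourth follows from (6). The fifth follows from Hoeffding's inequality for large $C_0$, since $\Pr(1\le|\zeta_j|\le2)>0.27$. Fix an outcome in which all five hold.

Let $Q\le e^KP'$. Since $\operatorname{Var}_{\nu_t}(q)=\mathbb E_{f,f'\sim Q}\operatorname{Cov}_{\nu_t}(f,f')$, Jensen's inequality and event 1 give
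$$\int\operatorname{Var}_{\nu_t}(q)\,\lambda(\mathrm dt)\le(e^{2K}/R)^{1/2}\le e^{-K}.$$
This proves (b). Since $F'(t)=\mathbb E_{f\sim Q}\partial_t\nu_t(f)$, Jensen's inequality and event 2 prove (c).

For (a), let $w_j\in\mathbb R^2$ be the unit vector in the direction of $u(a_j(\tau))-u(a_j(0))$, or zero if this difference vanishes. Then
$$\langle w_j,u(a_j(\tau))\rangle=-\langle w_j,u(a_j(0))\rangle=|\sin(\Delta_j/2)|.$$
When $1\le|\zeta_j|\le2$ we have $|\sin(\tau\zeta_j/\sqrt8)|\ge\tau/4$. For large $C_0$, events 3 and 5 therefore give
$$\frac1d\sum_j|\sin(\Delta_j/2)|\ge\frac\tau{16}-\frac{5C_1\tau R^{3/2}}{\sqrt d}\ge\frac\tau{20}.$$
Thus $\mu_{a(\tau)}(s)=-\mu_{a(0)}(s)\ge e^{-1/2}\tau/40\ge3\tau/200$.

Under either measure, $s$ is a sum of $d$ independent terms, each lying in an interval of length $\sqrt2/d$. By Hoeffding's inequality, a deviation of $\tau/200$ in a given direction has probability at most $e^{-d\tau^2/40000}$. By event 4, conditioning on $A$ multiplies this by at most $20\cdot2^R$. Since $d\tau^2\ge(C_0/8)R^3/\tau$, the product is at most $\tau/1000$ for large $C_0$. ∎

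### A.4 Proof of Theorem 3.2

The upper bound follows from Proposition 3.3, because $1/\eta\le n$.

For the lower bound, let $K_0<\infty$ be sufficient and put $K=2K_0+3$. By Lemma A.2, every $P$ admits a $P'$ such that, for all $\mathcal D$ and all $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$, some $\tilde Q$ satisfies
$$\tilde Q\le e^KP',\qquad\Phi(\tilde Q)\le2\phi,\qquad L(\tilde Q)\le L(Q)+2\gamma.\tag{11}$$
The same statement holds on every subset of $\mathcal X_n$: extend the given classifiers by zero, and restrict the resulting ones. Below, $\gamma_0$ is a sufficiently small universal constant.

**Step 1: $K\ge\kappa/(20\gamma)$.** Work on $\{0,1\}^b$, where $b=\lfloor\kappa/(10\gamma)\rfloor\le n$. Let $U$ be uniform on the $2^b-1$ nonzero parity functions, and let $\delta_0$ be the point mass at the zero classifier. For each nonzero parity $\chi$, let $\mathcal D_\chi$ have uniform inputs labeled by $\chi$, and put
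$$P=(1-10\gamma)\delta_0+10\gamma\,U,\qquad Q_\chi=(1-10\gamma)\delta_0+10\gamma\,\delta_\chi.$$
Then $\mathrm{KL}(Q_\chi\|P)\le\kappa$ and $L_{\mathcal D_\chi}(Q_\chi)=\frac12-5\gamma$.

The number $\hat f(\chi)=1-2L_{\mathcal D_\chi}(f)$ is a Fourier coefficient of $(-1)^f$. By (11), its mean under some $\tilde Q\le e^KP'$ is at least $6\gamma$. Hence $\mathbb E_{P'}\hat f(\chi)^2\ge36\gamma^2e^{-K}$. Summing over $\chi$ and using Parseval's identity gives $e^K\ge\gamma^22^b$. For small $\gamma_0$ it follows that
$$K\ge b\log2-2\log(1/\gamma)\ge\kappa/(20\gamma).\tag{12}$$
In particular, $K$ is as large a constant as we wish, $K_0\ge K/4$, and $e^{-K}\le\gamma$.

Let $d=\lceil C_0e^{15K}\rceil$. If $n<2d$, then $K\gtrsim\log n$. With (12) this gives $K_0\gtrsim\kappa/\gamma+\log n$, and we are done. Otherwise we may work on $\{\pm1\}^{2d}$.

**Step 2: the hard instance.** Let $k$ be the largest odd integer not exceeding $\kappa$, so that $k\ge\kappa/3$. Put $\tau=2\cdot10^4\gamma/\sqrt k$. Then $\tau\le1/\sqrt k$ for small $\gamma_0$, and $\tau\ge1/K\ge e^{-K}$ by (12).

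A stump is a function $x\mapsto\sigma x^{(i)}$, where $x^{(i)}$ is one of the $2d$ input bits and $\sigma\in\{\pm1\}$. Let $P$ be the law of the classifier that predicts $1$ when a majority of $k$ independent uniform stumps equal $+1$. Take the prior $P'$ from (11), and apply Theorem 4.1 to it.

Define $\mathcal D$ by drawing $t\sim\lambda$ and then $x\sim\nu_t$. The label is $0$ if $t=0$, is $1$ if $t=\tau$, and is a fair coin otherwise. Any Gibbs classifier, with $F(t)=\nu_t(q)$, has
$$L=\frac12-\frac{F(\tau)-F(0)}4,\qquad \Phi=\int\big[F(t)(1-F(t))-\operatorname{Var}_{\nu_t}(q)\big]\lambda(\mathrm dt).\tag{13}$$

Define $Q$ like $P$, except that a stump on bit $i$ has a sign whose mean is the corresponding entry of $w$. Then $\mathrm{KL}(Q\|P)\le k\log2\le\kappa$. Moreover $q(x)=M_k(s(x))$, where $M_k(z)$ is the probability that $k$ independent signs of mean $z$ have a positive sum. This function is increasing, satisfies $M_k(-z)=1-M_k(z)$, and has
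$$M_k'(z)=\frac k{2^k}\binom{k-1}{(k-1)/2}(1-z^2)^{(k-1)/2}\ge\frac{\sqrt k}5\qquad\text{for }|z|\le\frac1{\sqrt k}.$$
By Theorem 4.1(a),
$$\nu_\tau(q)\ge\frac12+\frac{\tau\sqrt k}{500}-\frac\tau{1000}\ge\frac12+20\gamma.$$
In the same way, $\nu_0(q)\le\frac12-20\gamma$. Hence $L(Q)\le\frac12-10\gamma$.

**Step 3: a flat posterior must cross.** Take $\tilde Q$ from (11), and from now on let $F(t)=\nu_t(\tilde q)$. By (13) and Theorem 4.1(b),
$$F(\tau)-F(0)\ge32\gamma,\qquad\int F(1-F)\,\mathrm d\lambda\le\epsilon:=2\phi+e^{-K}\le3\gamma.$$
Each endpoint has $\lambda$-mass $1/4$, so each of $F(0)$ and $F(\tau)$ is within $8\epsilon\le24\gamma$ of $\{0,1\}$. Since $F(\tau)-F(0)>24\gamma$, we must have $F(0)\le24\gamma\le\frac14$ and $F(\tau)\ge\frac34$.

Let $J=\{t:\frac14\le F(t)\le\frac34\}$. Then $\int_J|F'|\,\mathrm dt\ge\frac12$. On $J$ we have $F(1-F)\ge3/16$, so its Lebesgue measure satisfies $|J|\le11\tau\epsilon$.

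**Step 4: crossing takes time.** For $z\ge2\sqrt K$ we have $z\le e^{z^2/2}\le e^{z^2-2K}$. Theorem 4.1(c) therefore gives
$$\frac12\le\int_J|F'|\,\mathrm dt\le2\sqrt K\,|J|+15\tau e^{-K}\le44\,\tau\phi\sqrt K+(22\sqrt K+15)e^{-K}.$$
The last term is at most $1/4$ because $K$ is large. Hence $\tau\phi\sqrt K\ge1/176$. This is impossible if $\phi=0$. Otherwise it gives
$$K_0\ge\frac K4\gtrsim\frac1{\tau^2\phi^2}\gtrsim\frac\kappa{\phi^2\gamma^2}.\qquad∎$$
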